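\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\out}[1]{\langle #1\rangle}

\title{\bf Which Missions Admit Small Approximately Optimal Controllers?\\
Multi-Phase Reach-Avoid Problems with Bounded Insertion Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weber and Knoll composed a worst-case optimal controller for visiting two target
sets in succession from two memoryless controllers. Iterated for a mission with
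$N$ stopovers, their construction uses $N+1$ of them. We determine for which
missions far fewer suffice at a small loss. We assume that one additional
stopover raises the optimal cost by at most $D$, and that reach-avoid problems
have optimal memoryless controllers, as they do on finite plants.

If the mission is $\Delta$ insertions and deletions away from the output of a
program with $s$ letters and loops nested $h$ deep, then for every integer
$K\ge1$ an explicit rule switching among $K^h(s+\Delta)+1$ memoryless
controllers loses at most $D\Delta+\sqrt6\,hD(N+\Delta)/\sqrt K$.
We prove two converses, in the worst case over finite plants and for missions in
which consecutive stopovers differ. First, let $\gamma$ be the infimum of all
$\eps$ such that $\eps N$ controllers can keep the loss within $\eps DN$, and let
$\rho$ be the minimum of $(s+\Delta)/N$ over programs without nested loops. Then
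$(\rho/21)^3\le\gamma\le6\rho^{1/3}$. Second, along an infinite schedule with
ergodic block frequencies, the number of controllers needed stays bounded for
every $\eps$ if and only if the frequencies define a loosely Kronecker process.
\end{abstract}

\section{Introduction}

Abstraction-based synthesis produces feedback controllers with formal guarantees
for nonlinear plants under disturbances \cite{RWR}, and Symbolic Optimal Control
\cite{RR} adds bounds on the worst-case cost. The result of the synthesis is a
look-up table with one entry per cell of the state space. Such tables are large,
so it matters how many of them a task requires.

For the task of visiting two target sets in a given order, Weber and Knoll
\cite[Th.~III.1]{WK} showed that two tables give an optimal controller, provided
that the value function of the second phase serves as the terminal cost of the
first. They asked for the structure of optimal controllers for several targets.
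Their later heuristic for the Travelling Salesman Problem applies the two-phase
theorem to consecutive pairs of targets \cite{WKtsp}. Hirsch, Sharpless and
Herbert \cite[Cor.~1]{HSH} established an exact backward recursion for any
number of ordered targets in two-player Hamilton--Jacobi reachability, with one
reach-avoid problem per target. Optimal control for richer specifications is
studied in \cite{LP,SSHF}. For finite-horizon stochastic reachability games,
Chatterjee and Ibsen-Jensen \cite{CI} bound the memory of approximately optimal
strategies in terms of the accuracy and the number of states.

The backward recursion extends to the setting of \cite{WK} without difficulty
(Proposition~\ref{p:exact}), and we do not regard this extension as new. It
yields one table per phase. In this work we ask for which missions so many
tables are needed, if a small loss per phase is accepted and the bound must not
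depend on the size of the plant.

For a concrete example, let a delivery vehicle serve three areas $1,2,3$, and
consider three missions with $N$ stopovers. The first is the periodic sequence
$123123\ldots$. The second is the square-free sequence $123132123213\ldots$,
which never contains the same block twice in a row. The third is a random
sequence. In all three cases exact optimality takes at least $N$ tables on some
plant. For approximate optimality the missions behave differently. Suppose that
one additional stopover never costs more than a fixed amount. Then the first two
missions need a number of tables that is independent of $N$ and of the plant,
whereas at a small fixed accuracy the third needs, on some plant, a number
proportional to $N$.

We obtain these facts from three theorems, all under this bound on the insertion
cost. Theorem~\ref{th:upper} builds a small controller from any short program
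with loops whose output is close to the mission in edit distance. Its loop-free
case, which does not need the bound, contains \cite[Th.~III.1]{WK}. The other
two theorems concern the worst case over finite plants, for missions in which
consecutive stopovers differ. Theorem~\ref{th:ratio} shows, mission by mission,
that approximate loops are the only way to get below a constant fraction of $N$
tables at a vanishing loss per phase. Theorem~\ref{th:bounded} identifies, among
schedules with ergodic block frequencies, those for which boundedly many tables
suffice.

Two groups of ideas are borrowed. To handle a loop we regularize the value
function by a quadratic inf-convolution \cite{Moreau} in the number of remaining
laps. Feedback laws of this kind, with the state as the regularized variable,
appear in \cite{KS,CLSS}, and the square-root error arises from the same balance
as in the doubling of variables of \cite{CL}. The edit distance on processes and
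the class of loosely Kronecker processes are due to Feldman and Katok
\cite{Feldman,Katok}; see also \cite{ORW}. Their relation to covering numbers and
to periodic approximation is studied in \cite{Ratner,KL}, and the ergodic
arguments in the proof of Theorem~\ref{th:bounded} are of that standard kind.
Our contribution is the two-sided link between such properties of a mission and
the size of its controllers.

Section~\ref{s:prelim} fixes the terminology. Section~\ref{s:main} contains the
results and their proofs, Section~\ref{s:examples} treats the introductory
example, and Section~\ref{s:conclusions} lists what remains open.

\section{Preliminaries}
\label{s:prelim}

We use the framework of \cite{RR,WK}, with a shorter notation for controllers.

\subsection{Basic notation}

We write $\R_+$ and $\Z_+$ for the non-negative reals and integers,
$[a;b]=[a,b]\cap\Z$, and $\xi_+=\max\{\xi,0\}$. Throughout, $\Sigma$ is a finite
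alphabet, $\Sigma^*$ is the set of finite words, $\emptyset$ is the empty word,
and $|w|$ is the length of $w$. Letters are numbered from $0$, and
$w[i,j)=w(i)\cdots w(j-1)$. A word is \emph{reduced} if any two consecutive
letters differ.

The \emph{edit distance} $d(u,v)$ is the least number of insertions and
deletions of letters that turn $u$ into $v$. It is a metric and is subadditive
under concatenation. If a longest common subsequence has length $\ell$, then
$d(u,v)=|u|+|v|-2\ell$, and there is a common supersequence of length
$|u|+|v|-\ell$.

\subsection{System, controller and closed loop}

A \emph{system} $(X,U,F)$ consists of non-empty sets $X$ and $U$ and of a
non-empty set $F(x,u)\subseteq X$ for every $(x,u)\in X\times U$. A
\emph{controller} $\mu$ maps each finite sequence of states to an input in $U$ or
to the symbol \emph{stop}. Until the first stop, a closed-loop trajectory
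satisfies
\[
u(t)=\mu(x(0),\dots,x(t)),\qquad x(t+1)\in F(x(t),u(t)).
\]
The controllers of \cite{WK} may be set-valued. Passing to a selection only
removes trajectories, so the value functions below are unaffected by this
difference.

A controller is \emph{memoryless} if it depends on the last state only.

\begin{definition}
A controller $\mu$ has \textbf{size} at most $M$ if there are memoryless
controllers $\mu_1,\dots,\mu_M$ such that $\mu(x(0),\dots,x(t))$, whenever it is
an input, equals $\mu_i(x(t))$ for some $i$.
\end{definition}

The rule that chooses $i$ is unrestricted. Our lower bounds therefore hold for
every switching rule, and necessarily use plants with many inputs. The
controllers that we construct come with an explicit switching rule, whose data
we count as well.

\subsection{Optimal control problem and its solution}

Let $g\colon X\times X\times U\to[0,\infty]$ be a \emph{running cost}, and let
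$G$ be a \emph{trajectory cost}, that is, a map from finite state sequences to
$[0,\infty]$. A trajectory that stops at time $T$ has the cost
\[
\sum_{t=0}^{T-1}g(x(t),x(t+1),u(t))+G(x(0),\dots,x(T)),
\]
and one that never stops has infinite cost. The \emph{performance} $L(p,\mu)$ is
the supremum of the cost over the closed-loop trajectories starting at $p$. The
\emph{value function} is $V(p)=\inf_\mu L(p,\mu)$, and $\mu$ is \emph{optimal} if
$L(\cdot,\mu)=V$.

\subsection{The classical reach-avoid problem}

In the \emph{reach-avoid problem} with target $A\subseteq X$ and terminal cost
$W\colon X\to[0,\infty]$, the trajectory cost is $W(x(T))$ if $x(T)\in A$, and
$\infty$ otherwise. Obstacles are expressed by infinite running costs. We denote
the value function by $R_AW$. The operator $R_A$ is monotone, and
$R_A(W+c)=R_AW+c$ for $c\in\R_+$.

If an optimal controller is started at a state $p$ with $R_AW(p)<\infty$, then
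it always stops at some $p'\in A$, and
\begin{equation}
\label{e:phase}
\text{accumulated running cost}+W(p')\le R_AW(p).
\end{equation}
If $X$ and $U$ are finite, every reach-avoid problem has an optimal memoryless
controller, which a variant of Dijkstra's algorithm computes
\cite[Sec.~VII]{RR}.

\section{Quantitative multi-phase reach-avoid problems}
\label{s:main}

We define the problem in Section~\ref{ss:def} and construct controllers in
Section~\ref{ss:upper}. Section~\ref{ss:lower} contains the two
characterizations, and Section~\ref{ss:auto} transfers the construction to
plants that are treated by abstraction.

\subsection{Problem definition}
\label{ss:def}

An \emph{instance} consists of a system $(X,U,F)$, a running cost $g$, stopover
sets $A_a\subseteq X$ for $a\in\Sigma$, a final target $B\subseteq X$, and a map
$G_0\colon X\to[0,\infty]$. It is \emph{finite} if $X$ and $U$ are finite. A
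\emph{mission} is a word $w\in\Sigma^*$.

\begin{definition}
The \textbf{multi-phase reach-avoid problem} of a mission $w$ of length $N$ has
the trajectory cost $G_0(x(T))$ if $x(T)\in B$ and there are times
$0\le t_0\le\dots\le t_{N-1}\le T$ with $x(t_i)\in A_{w(i)}$ for all $i$.
Otherwise the trajectory cost is $\infty$. Its performance and value function
are denoted by $L_w$ and $V_w$.
\end{definition}

The two-phase problem of \cite{WK} is the case $N=1$, and $V_\emptyset=R_BG_0$.
Equal consecutive stopovers can be served at the same instant, so every mission
is equivalent to a reduced one. We abbreviate $R_{A_a}$ by $R_a$.

\begin{definition}
Let $0<D<\infty$. An instance has \textbf{insertion cost} at most $D$ if
\begin{equation}
\label{e:D}
V_{au}\le V_u+D\qquad\text{for all }a\in\Sigma,\ u\in\Sigma^*.
\end{equation}
\end{definition}

Condition \eqref{e:D} holds, for example, if from every state at which
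$V_\emptyset$ is finite one can force a round trip through any stopover set at
cost at most $D$. It does not require the states to be reachable from each
other, so a decision may have consequences for the whole remaining mission.

We describe missions by \emph{programs}. A letter is a program. If $\pi$ and
$\pi'$ are programs and $n\ge1$ is an integer, then the concatenation $\pi\pi'$
and the \emph{loop} $(\pi)^n$ are programs. The \emph{output} $\out\pi$ is the
word obtained by expanding all loops. The \emph{length} of $\pi$ is the number of
occurrences of letters in its text, and its \emph{depth} is the nesting depth of
its loops. For example, $((12)^{50}3)^{90}$ has length $3$ and depth $2$.

\subsection{Structure of an approximately optimal controller}
\label{ss:upper}

We begin with the backward recursion. Its proof is the first-visit argument of
\cite{WK}.

\begin{proposition}
\label{p:exact}
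On every instance, $V_{au}=R_aV_u$ for all $a\in\Sigma$ and $u\in\Sigma^*$. If
the insertion cost is at most $D$ and $u$ is a subsequence of $u'$, then
\begin{equation}
\label{e:lipschitz}
V_u\le V_{u'}\le V_u+D(|u'|-|u|).
\end{equation}
\end{proposition}

The next theorem replaces the length of the mission by the length of a program
that approximates it.

\begin{theorem}
\label{th:upper}
Consider an instance with insertion cost at most $D$ on which every reach-avoid
problem has an optimal memoryless controller. Let $w$ be a mission, let $\pi$ be
a program of length $s$ and depth $h$, and put $\Delta=d(w,\out\pi)$. For every
integer $K\ge1$ there is a controller $\mu$ of size at most
\begin{equation}
\label{e:size}
\min\bigl\{K^h(s+\Delta)+1,\ (|\Sigma|+1)(K^hs+1)\bigr\}
\end{equation}
such that
\begin{equation}
\label{e:loss}
L_w(\cdot,\mu)\le V_w+D\Delta+\frac{\sqrt6\,hD\,|\out\pi|}{\sqrt K}.
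\end{equation}
Its switching rule reads the state only through the stop signals of the
memoryless controllers and through at most $hsK^h$ stored functions
$X\to[0,\infty]$. If $h=\Delta=0$, then $\mu$ is optimal, even without
\eqref{e:D}.
\end{theorem}

For $|w|=1$ and $\pi=w$, the controller $\mu$ is the one of
\cite[Th.~III.1]{WK}.

\begin{proof}[Proof of Proposition~\ref{p:exact}]
Fix $p\in X$ and $\eta>0$. Run a controller whose performance at $p$ is at most
$R_aV_u(p)+\eta$ for the corresponding reach-avoid problem. When it stops at
$p'$, continue with a controller whose performance for $u$ at $p'$ is at most
$V_u(p')+\eta$. This gives $V_{au}(p)\le R_aV_u(p)+2\eta$.

Conversely, let $L_{au}(p,\mu)=c<\infty$. Every trajectory of $\mu$ from $p$
visits $A_a$ no later than it stops. Let $\bar\mu$ act as $\mu$ but stop at the
first such visit. Consider a trajectory of $\bar\mu$ with running cost $c'$ and
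last state $p'$. The continuation of $\mu$ after this history is a controller
all of whose trajectories from $p'$ accomplish $u$ at cost at most $c-c'$. Hence
$c'+V_u(p')\le c$, and so $R_aV_u(p)\le c$.

The first inequality in \eqref{e:lipschitz} holds because every trajectory that
accomplishes $u'$ accomplishes $u$. For the second, apply the operators of the
letters of a word $u_1$ to $V_{au_2}\le V_{u_2}+D$. This gives
$V_{u_1au_2}\le V_{u_1u_2}+D$, which we use once per inserted letter.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $\hat w$ be a common supersequence of $\out\pi$ and $w$ that arises from
$\out\pi$ by $\Delta_1$ insertions and from $w$ by $\Delta_2$ insertions, where
$\Delta_1+\Delta_2=\Delta$. The controller will visit the stopovers of $\hat w$.
We call the $\Delta_1$ inserted letters \emph{extra}, and attach each of them to
the next letter of $\out\pi$, if there is one.

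A \emph{plan set} is a finite non-empty set $S\subseteq\Sigma^*\times\R_+$. Put
\[
[S]=\min_{(u,c)\in S}(V_u+c),\qquad vS=\{(vu,c)\mid(u,c)\in S\}.
\]
By Proposition~\ref{p:exact} and the monotonicity of $R_a$,
\begin{equation}
\label{e:plans}
R_a[S]\le[aS],\qquad [S]\le[vS]\le[S]+D|v|.
\end{equation}

For each subprogram $\pi'$ and each plan set $S$ we define a procedure
$\mathrm{Run}(\pi',S)$. It visits the stopovers of one occurrence of
$\out{\pi'}$, including the extra letters attached to them. Let $e$ be the number
of these extra letters and $h'$ the depth of $\pi'$. We prove the following claim
by induction on $\pi'$. If the procedure starts at $p$ and the right-hand side of
\eqref{e:claim} is finite, then it completes these visits and ends at a state
$p'$ with
\begin{equation}
\label{e:claim}
\text{running cost}+[S](p')\le[\out{\pi'}S](p)+De
+\frac{\sqrt6\,h'D\,|\out{\pi'}|}{\sqrt K}.
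\end{equation}

\emph{A letter $a$.} For each attached extra letter $a'$, in order, run an
optimal memoryless controller for the target $A_{a'}$ and the terminal cost
$[aS]$. Then run one for the target $A_a$ and the terminal cost $[S]$. By
\eqref{e:plans}, $R_{a'}[aS]\le[aS]+D$ and $R_a[S]\le[aS]$. So \eqref{e:claim}
follows from \eqref{e:phase}.

\emph{A concatenation $\pi_1\pi_2$.} Execute $\mathrm{Run}(\pi_1,\out{\pi_2}S)$
and then $\mathrm{Run}(\pi_2,S)$, and add the two inequalities.

\emph{A loop $(\pi_1)^n$.} Put
\[
v=\out{\pi_1},\qquad b=D|v|,\qquad \delta=\lceil n/K\rceil,\qquad
\Gamma=\delta\Z\cap[0;n-1].
\]
Then $|\Gamma|\le K$ and $\delta-1\le(n-1)/K$. If $\delta=1$, let $\lambda=b$ and
$\beta=0$. Otherwise let $\lambda=b/\sqrt{6(\delta-1)(n-1)}$ and
$\beta=b^2/(2\lambda)$. For $j\in\Gamma$ define the plan set
\[
S_j=\bigl\{\bigl(v^ku,\ c+b(n-1-k)+\lambda(k-j)_+^2\bigr)\bigm|
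(u,c)\in S,\ k\in[0;n-1]\bigr\},
\]
and for $t\in[0;n-1]$ put
\begin{equation}
\label{e:switch}
\Psi_t=\min_{j\in\Gamma}\bigl([vS_j]+\lambda(j-t)_+^2\bigr).
\end{equation}
The procedure performs $n$ laps, numbered $t=n-1,\dots,0$. At the start of lap
$t$ it takes the least index $j_t$ that attains the minimum \eqref{e:switch} at
the current state, and it executes $\mathrm{Run}(\pi_1,S_{j_t})$.

We need three inequalities, for $j\in\Gamma$ and $t\in[1;n-1]$:
\begin{align}
\Psi_{n-1}&\le[v^nS]+\lambda(\delta-1)^2,\label{e:a}\\
\Psi_{t-1}&\le[S_j]+\lambda(j-t)_+^2+b+2\lambda(\delta-1),\label{e:b}\\
[S]+b(n-1)&\le[S_j]+\lambda j^2+\beta.\label{e:c}
\end{align}
Write $Y_k=[v^kS]$. Then $Y_k\le Y_{k+1}\le Y_k+b$ by \eqref{e:plans}, and
\begin{equation}
\label{e:Sj}
[S_j]=\min_{k\in[0;n-1]}\bigl(Y_k+b(n-1-k)+\lambda(k-j)_+^2\bigr).
\end{equation}
The same formula with $Y_{k+1}$ in place of $Y_k$ gives $[vS_j]$.

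For \eqref{e:a}, take $k=n-1$ and $j=\max\Gamma\in[n-\delta;n-1]$.

For \eqref{e:c}, note that $(k-j)_++j\ge k$ and that both summands are
non-negative integers. Hence $(k-j)_+^2+j^2\ge\max\{k,k^2/2\}$. In both cases of
the definition of $\lambda$ this yields $\lambda((k-j)_+^2+j^2)\ge bk-\beta$.
Together with $Y_k\ge Y_0=[S]$ we obtain \eqref{e:c}.

For \eqref{e:b}, fix a state, and let $k$ attain the minimum \eqref{e:Sj} there.
Put $\varphi(\xi)=(k-\xi)_+^2+(\xi-t)_+^2$, so that at this state
\[
[S_j]+\lambda(j-t)_+^2=Y_k+b(n-1-k)+\lambda\varphi(j).
\]
For $j'\in\Gamma$, bound $[vS_{j'}]$ by its term with index $\max\{k-1,0\}$,
using $Y_1\le Y_0+b$ if $k=0$. This gives
\[
\Psi_{t-1}\le Y_k+b(n-1-k)+b+\lambda\varphi(j'+1).
\]
It remains to find $j'\in\Gamma$ with $\varphi(j'+1)\le\varphi(j)+2(\delta-1)$.
If $j=0$, then $j'=0$ works, because $t\ge1$ implies $\varphi(1)\le\varphi(0)$.
If $j>0$, give the points $j+1$ and $j+1-\delta$ the weights $1-1/\delta$ and
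$1/\delta$. This distribution has mean $j$ and variance $\delta-1$. Since
$\varphi(\xi)-2\xi^2$ is concave, the mean of $\varphi$ is at most
$\varphi(j)+2(\delta-1)$. So $j'=j$ or $j'=j-\delta$ works, and \eqref{e:b} is
proved.

Now let lap $t$ lead from $p_t$ to $p_{t-1}$, with running cost $c_t$ and with
$e_t$ extra letters. By the induction hypothesis and the choice of $j_t$,
\[
c_t+[S_{j_t}](p_{t-1})+\lambda(j_t-t)_+^2
\le\Psi_t(p_t)+De_t+\sqrt6\,(h'-1)b/\sqrt K.
\]
The right-hand side is finite, by \eqref{e:a} for the first lap and by
\eqref{e:b} for each later one. We chain these inequalities by \eqref{e:b}, and
use \eqref{e:a} at the start and \eqref{e:c} at the end. The terms $b(n-1)$
cancel, and we get
\[
\sum_tc_t+[S](p')\le[v^nS](p)+De+\frac{\sqrt6\,(h'-1)bn}{\sqrt K}
+\lambda(\delta-1)^2+2\lambda(\delta-1)(n-1)+\beta.
\]
As $\delta\le n$, the last three terms sum to at most
\[
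3\lambda(\delta-1)(n-1)+\beta=b\sqrt{6(\delta-1)(n-1)}\le\sqrt6\,bn/\sqrt K.
\]
Since $bn=D|v^n|$, this proves \eqref{e:claim}.

\emph{The controller.} Let $\mu$ execute $\mathrm{Run}(\pi,\{(\emptyset,0)\})$.
It then serves each unattached extra letter by an optimal memoryless controller
with terminal cost $V_\emptyset$, which adds at most $D$ per letter to the bound.
Finally it runs an optimal memoryless controller for $B$ and $G_0$. Every
trajectory that accomplishes $\hat w$ accomplishes $w$, so
\[
L_w(\cdot,\mu)\le V_{\out\pi}+D\Delta_1+\sqrt6\,hD|\out\pi|/\sqrt K.
\]
By \eqref{e:lipschitz}, $V_{\out\pi}\le V_{\hat w}\le V_w+D\Delta_2$. This gives
\eqref{e:loss}.

Each loop multiplies the number of plan sets with which its body can be called
by at most $K$. So each of the $s$ letters of the text is called with at most
$K^h$ plan sets, and these letters need at most $K^hs$ memoryless controllers.
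The extra letters need at most $K^h\Delta_1$ of them, and also at most
$|\Sigma|(K^hs+1)$. The final phase needs one. This proves \eqref{e:size}. There
are at most $hs$ loops, and each needs at most $K^h$ functions $[vS_j]$ in
\eqref{e:switch}.

If $h=\Delta=0$, there are neither loops nor extra letters. The argument then
uses only the identity $V_{au}=R_aV_u$.
\end{proof}

\subsection{Necessary and sufficient conditions}
\label{ss:lower}

Let $w$ be a mission of length $N\ge1$ and let $\eps>0$. Define $M_\eps(w)$ as the
least $M$ with the following property: for every $D$ and every finite instance
with insertion cost at most $D$, some controller $\mu$ of size at most $M$
satisfies
\[
L_w(\cdot,\mu)\le V_w+\eps DN.
\]
Theorem~\ref{th:upper} with $\pi=w$ gives $M_\eps(w)\le N+1$. Both converses rest
on the next proposition. It says that few words must approximate the remainder
of the mission, from most positions and at all scales simultaneously.

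\begin{proposition}
\label{p:cover}
Let $w$ be a reduced mission of length $N\ge1$, and let $\eps,\theta>0$. Say
that $y\in\Sigma^{\Z_+}$ \textbf{covers} a position $t\in[0;N-1]$ if
\begin{equation}
\label{e:cover}
d\bigl(w[t,t+k),\,y[0,k)\bigr)\le\theta k\qquad\text{for all }k\in[1;N-t].
\end{equation}
There is a set of at most $M_\eps(w)$ infinite words that together cover all but
at most $4\eps(1+2/\theta)N$ positions.
\end{proposition}

We compare the two quantities
\[
\gamma(w)=\inf\{\eps>0\mid M_\eps(w)\le\eps N\},\qquad
\rho(w)=\frac1N\min\Bigl\{\sum_{i=1}^q|v_i|
+d\bigl(w,\,v_1^{n_1}\cdots v_q^{n_q}\bigr)\Bigr\}.
\]
The minimum is over all $q\ge1$, non-empty words $v_i$ and integers $n_i\ge1$,
that is, over all programs of depth at most one. Note that $1/N\le\rho(w)\le1$.

\begin{theorem}
\label{th:ratio}
Every non-empty reduced mission $w$ satisfies
\[
\bigl(\rho(w)/21\bigr)^3\le\gamma(w)\le6\,\rho(w)^{1/3}.
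\]
\end{theorem}

The constants do not depend on the alphabet. Thus, for a sequence of reduced
missions, $o(N)$ memoryless controllers achieve a loss of $o(DN)$ on all finite
instances with insertion cost at most $D$ if and only if $\rho\to0$.

To characterize bounded size we recall two notions. A sequence
$\omega\in\Sigma^{\Z_+}$ is \emph{generic} for a shift-invariant probability
measure $\nu$ if every finite word occurs in $\omega$ with limiting frequency
equal to its $\nu$-probability. An ergodic $\nu$ is \emph{loosely Kronecker} if
\begin{equation}
\label{e:LK}
\lim_{k\to\infty}\ \min_{v\in\Sigma^k}\ \frac1k\int d\bigl(z[0,k),v\bigr)\,
\nu(\mathrm dz)=0.
\end{equation}
By Markov's inequality, \eqref{e:LK} is the usual criterion for a process to be
loosely Bernoulli with entropy zero \cite{ORW}: for large $k$, the words of
length $k$ outside a set of small probability have small mutual edit distance
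relative to $k$.

\begin{theorem}
\label{th:bounded}
Let $\omega\in\Sigma^{\Z_+}$ be reduced and generic for an ergodic measure
$\nu$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\sup_NM_\eps(\omega[0,N))<\infty$ for every $\eps>0$.
\item[(ii)] $\liminf_NM_\eps(\omega[0,N))<\infty$ for every $\eps>0$.
\item[(iii)] $\nu$ is loosely Kronecker.
\item[(iv)] For every $\theta>0$ there is a non-empty word $v$ with
$\limsup_Nd\bigl(\omega[0,N),v^{\lfloor N/|v|\rfloor}\bigr)/N\le\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{p:cover}]
We build a plant on which the controller predicts the rest of the mission and
the disturbance decides for how long the prediction is binding.

For $i\in[0;N-1]$ let $y_i$ be the infinite word $www\cdots$ with its first $i$
letters removed. The states are the pairs $(z,a)$, where $z$ is a word of length
less than $N$ and $a\in\Sigma\cup\{*\}$. The state $(\emptyset,*)$ is the
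\emph{hub}. The set $A_a$ consists of the states with second component $a$, and
$B=X$, $G_0=0$. The input set is the disjoint union of $\Sigma$ and $[0;N-1]$.
The transitions are as follows, where $a\in\Sigma$.
\begin{itemize}
\item From $(z,a)$, every input leads to $(z,*)$ at cost $0$.
\item From $(z,*)$, the input $a$ leads to $(z,a)$ at cost $2$. We call this step
a \emph{detour}.
\item From $(az,*)$, every integer input leads to $(z,a)$ at cost $1$.
\item From the hub, the input $i$ leads at cost $1$ to any $(z,a)$ with
$az=y_i[0,k)$, where $k\in[1;N]$ is chosen by the disturbance.
\end{itemize}
From every state, at most two detours make a round trip through any given
stopover set. So the insertion cost is at most $4$. Moreover $V_w\le N$ at the
hub, since the controller can always apply the number of stopovers already
served. Hence there is a controller $\mu$ of size at most $M_\eps(w)$ whose
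performance at the hub is at most $N+4\eps N$. Let $I$ be the set of integer
inputs that $\mu$ ever applies at the hub. Then $|I|\le M_\eps(w)$. We show that
the words $y_i$, $i\in I$, have the required property.

Consider a trajectory from the hub. Its \emph{progress} is the length of the
longest prefix of $w$ served so far, and we follow it until the progress reaches
$N$. A \emph{visit} is a step into a stopover set. Since $w$ is reduced and the
stopover sets are disjoint, a visit made at progress $t$ raises the progress to
$t+1$ if it enters $A_{w(t)}$, and leaves it unchanged otherwise. In the first
case we say that position $t$ is \emph{passed}. A \emph{fault} is a visit that is
a detour or passes no position. The cost is at least $N$ plus the number of
faults. So every trajectory of $\mu$ reaches progress $N$ with at most $4\eps N$
faults.

We select one trajectory. Whenever $\mu$ applies an integer $i$ at the hub at
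progress $t<N$, a \emph{round} begins. If $y_i$ covers $t$, the disturbance
chooses $k=1$. Otherwise it chooses some $k\le N-t$ that violates
\eqref{e:cover} for $y_i$. The round lasts until the next one begins or the
progress reaches $N$.

Let a round contain $f$ faults and pass the $r$ positions $t,\dots,t+r-1$. At
most $k$ of its visits are not detours, so $r\le k+f$. Its visits that are not
faults match letters of $y_i[0,k)$ with equal letters of $w[t,t+r)$, in order.
If $r\ge k$, at least $k-f$ letters of $w[t,t+k)$ are matched in this way. If
$r<k$, the progress stays below $N$, so another round follows. Then all $k$
letters of $y_i[0,k)$ have been visited, and at least $k-f$ of them are matched.
In both cases
\[
d\bigl(w[t,t+k),\,y_i[0,k)\bigr)\le2f.
\]

If $y_i$ does not cover $t$, it follows that $\theta k<2f$, and so
$r\le(1+2/\theta)f$. If $y_i$ covers $t$, then $k=1$, and the round passes at
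most $f$ positions other than $t$. Each position passed before the first round
is passed by a fault. Hence the number of uncovered positions is at most
$1+2/\theta$ times the number of faults.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ratio}]
Write $\rho=\rho(w)$. For the upper bound, take a program of depth at most one
with $s+\Delta=\rho N$. Its output has length at most $2N$. Apply
Theorem~\ref{th:upper} with $K=\lceil\rho^{-2/3}\rceil\le2\rho^{-2/3}$. The size
is at most $K\rho N+1\le3\rho^{1/3}N$, and the loss is at most
$(\rho+2\sqrt6\,\rho^{1/3})DN\le6\rho^{1/3}DN$. So $\gamma(w)\le6\rho^{1/3}$.

For the lower bound, let $M_\eps(w)\le\eps N$. We show that
$\rho\le21\eps^{1/3}$, and may assume $\eps\le1$. Put
$n=\lfloor\eps^{-1/3}\rfloor$ and $\theta=n^{-2}$. Apply
Proposition~\ref{p:cover}, and assign each covered position to one word that
covers it. This divides the covered positions into at most $\eps N$ classes.

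Call $t$ \emph{regular} if it is covered and its class has a next member $t+m$
with $m\le N/n$. A class has fewer than $n$ gaps that exceed $N/n$, and it has
one last member. So the number of positions that are not regular is at most
\begin{equation}
\label{e:irregular}
4\eps(1+2n^2)N+\eps nN\le13\eps n^2N.
\end{equation}

Let $t$ be regular, with $m$ as above. Put $v=w[t,t+m)$ and $P_l=w[t,t+lm)$. If
$t+(l+1)m\le N$, then \eqref{e:cover} with $k=lm$ for the positions $t$ and $t+m$
gives
\[
d(P_{l+1},vP_l)\le d\bigl(w[t+m,t+m+lm),\,P_l\bigr)\le2\theta lm.
\]
Since $P_1=v$, induction shows that for $1\le j\le n$ and $t+jm\le N$,
\begin{equation}
\label{e:power}
d(P_j,v^j)\le\theta m\,j(j-1)\le\theta n\,|P_j|.
\end{equation}

We now read $w$ from left to right and write a program. At a position that is
not regular, write its letter and advance by one. At a regular position $t$,
write $v^j$ with $j=\min\{n,\lfloor(N-t)/m\rfloor\}\ge1$ and advance by $jm$. If
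$j<n$, fewer than $m$ letters remain; write them and finish.

By \eqref{e:power}, the output has distance at most $\theta nN=N/n$ from $w$.
The loops with exponent $n$ contribute at most $N/n$ to the length of the
program. A loop with a smaller exponent and the letters after it contribute at
most $2N/n$. The single letters are bounded by \eqref{e:irregular}. As
$\eps^{-1/3}/2\le n\le\eps^{-1/3}$, we conclude that
\[
\rho\le4/n+13\eps n^2\le21\eps^{1/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bounded}]
Clearly (i) implies (ii).

Assume (ii). Fix $\theta>0$ and choose $\eps$ with $4\eps(1+2/\theta)\le1/2$. By
Proposition~\ref{p:cover} there is an $M$ such that, for infinitely many $N$,
some $M$ infinite words cover at least half of the positions of $\omega[0,N)$.
By compactness we may assume that these words converge letter by letter to
$y_1,\dots,y_M$. For $\ell\ge1$ let
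\[
C_\ell=\bigl\{z\in\Sigma^{\Z_+}\bigm|\exists i\ \forall k\in[1;\ell]:\
d(z[0,k),y_i[0,k))\le\theta k\bigr\}.
\]
Membership in $C_\ell$ depends only on the first $\ell$ letters. For large $N$ in
the subsequence, the suffix of $\omega$ at each covered position $t\le N-\ell$
lies in $C_\ell$. Genericity gives $\nu(C_\ell)\ge1/2$.

The sets $C_\ell$ decrease, so their intersection has measure at least $1/2$. For
each point of the intersection, one of the finitely many indices $i$ works for
all $k$. Hence, for some $i$, the function
\[
\psi(z)=\limsup_{k\to\infty}\,d\bigl(z[0,k),y_i[0,k)\bigr)/k
\]
is at most $\theta$ on a set of positive measure. Shifting $z$ changes the
distance by at most $2$, so $\psi$ is shift-invariant. By ergodicity,
$\psi\le\theta$ almost everywhere. The quotients are bounded by $2$, so Fatou's
lemma gives
\[
\limsup_{k\to\infty}\frac1k\int d\bigl(z[0,k),y_i[0,k)\bigr)\,\nu(\mathrm dz)
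\le\theta.
\]
Since $\theta$ was arbitrary, (iii) follows.

Assume (iii). Choose $k$ and $v\in\Sigma^k$ such that the integral in
\eqref{e:LK} is at most $\theta k$. By genericity,
\[
\sum_{t<N}d\bigl(\omega[t,t+k),v\bigr)\le(\theta k+o(1))N.
\]
For each $N$, some residue class of $t$ modulo $k$ contributes at most
$(\theta+o(1))N$ to this sum. The blocks of that class that lie within
$\omega[0,N)$ tile it up to $2k$ letters, and their number differs from
$\lfloor N/k\rfloor$ by at most one. This proves (iv).

Assume (iv), and take $v$ for $\theta=\eps/4$. For large $N$, the program
$v^{\lfloor N/|v|\rfloor}$ has $\Delta\le\eps N/2$ and an output of length at most
$N$. Theorem~\ref{th:upper} with $K=\lceil24/\eps^2\rceil$ gives
\[
M_\eps(\omega[0,N))\le(|\Sigma|+1)(K|v|+1).
\]
For the finitely many other $N$ we have $M_\eps(\omega[0,N))\le N+1$. This proves
(i).
\end{proof}

\subsection{Fully-automated approximate solution}
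\label{ss:auto}

On a finite instance the proof of Theorem~\ref{th:upper} is an algorithm. Every
word in the plan sets that it uses is a suffix of $\out\pi$. One computes the
value functions of these suffixes by Proposition~\ref{p:exact}, forms the
functions $[S]$ as pointwise minima, and solves the reach-avoid problems that
have them as terminal costs. Only the resulting controllers and the functions in
\eqref{e:switch} are kept.

For a plant with infinitely many states, such as a sampled nonlinear system, we
use controller refinement as in \cite{RWR,RR,WK}. A finite instance, with primed
data, is an \emph{abstraction} of a given instance via a quantizer
$Q\colon X\to X'$ if $U'\subseteq U$ and, for all $x\in X$, $u\in U'$,
$\tilde x\in F(x,u)$ and $a\in\Sigma$,
\begin{gather*}
Q(\tilde x)\in F'(Q(x),u),\qquad g(x,\tilde x,u)\le g'(Q(x),Q(\tilde x),u),\\
G_0\le G_0'\circ Q,\qquad Q^{-1}(A_a')\subseteq A_a,\qquad Q^{-1}(B')\subseteq B.
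\end{gather*}

\begin{corollary}
Let an abstraction have insertion cost at most $D$, and let $\mu'$ be the
controller that Theorem~\ref{th:upper} yields on it. Let $\mu_Q$ apply $\mu'$ to
the quantized states. Then the size of $\mu_Q$ is at most \eqref{e:size}, and
\[
L_w(p,\mu_Q)\le V_w'(Q(p))+D\Delta+\sqrt6\,hD|\out\pi|/\sqrt K
\qquad\text{for all }p\in X.
\]
\end{corollary}

\begin{proof}
The map $Q$ takes each trajectory of $\mu_Q$ to a trajectory of $\mu'$ with the
same inputs and the same stopping time. By the conditions above, the latter
costs at least as much. So $L_w(p,\mu_Q)\le L_w'(Q(p),\mu')$, and \eqref{e:loss}
applies. Composing the memoryless controllers with $Q$ gives the bound on the
size.
\end{proof}

\section{Examples}
\label{s:examples}

\subsection{Exact optimality}

Let $w$ be any reduced mission of length $N\ge1$. Modify the plant in the proof
of Proposition~\ref{p:cover} as follows. The input $i$ at the hub always has
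$k=N-i$ and costs $N-i+1/2$. Detours still cost $2$, and all other steps are
free.

From the state $(w[0,t),*)$ with $t\in[0;N-1]$, the mission can be accomplished
at cost $N-t+1/2$. Consider any trajectory that accomplishes it with $f$ detours
and with $r$ integer inputs at the hub, which load $\ell$ letters in total. It
needs $N$ visits, so $t+\ell+f\ge N$, and it costs $\ell+r/2+2f$. A cost of at
most $N-t+1/2$ forces $f=0$, $r=1$ and $\ell=N-t$. So the input $t$ is applied at
the hub.

Every optimal controller therefore has size at least $N$. This holds even for
periodic missions, so the loss in Theorem~\ref{th:upper} cannot be removed.

\subsection{Periodic and square-free missions}

Let $\Sigma=\{1,2,3\}$ and $w=(123)^n$. Theorem~\ref{th:upper} gives
$M_\eps(w)\le3\lceil6/\eps^2\rceil+1$ for all $n$. For every mission $w$ of length
$3n$ within edit distance $\eps|w|/2$ of this one, it gives
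$M_\eps(w)\le12\lceil24/\eps^2\rceil+4$.

Now let $\omega$ be the fixed point of the primitive substitution
$1\mapsto123$, $2\mapsto13$, $3\mapsto2$. It is square-free
\cite[Ch.~2]{Lothaire}, and in particular reduced. Primitive substitution systems
are uniquely ergodic and have finite rank, and systems of finite rank are loosely
Bernoulli with entropy zero \cite{Ferenczi,ORW}. So $\omega$ is generic for a
loosely Kronecker measure. By Theorem~\ref{th:bounded}, $M_\eps(\omega[0,N))$ is
bounded in $N$ for every $\eps$.

Zero entropy alone is not the reason. Feldman \cite{Feldman} constructed ergodic
processes of entropy zero that are not loosely Kronecker.

\subsection{Random missions}

Let $\Sigma=\{1,2,3\}$. We count the words of length $N$ with $\rho\le1/100$.
Such a word is determined by the length of the output of its program, which is
at most $2N$, by four sets of at most $N/100$ positions, and by at most $N/100$
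letters. The four sets mark the starts of the loops, their first laps, the
deletions and the insertions. The letters are those of the first laps and the
inserted ones.

A set of $2N$ elements has at most $600^{N/100}$ subsets of size at most $N/100$.
So there are at most
\[
2N(3\cdot600^4)^{N/100}\le2N\cdot2^{0.39N}
\]
such words, whereas there are $3\cdot2^{N-1}$ reduced missions. By
Theorem~\ref{th:ratio}, all but an exponentially small fraction of the reduced
missions satisfy $M_\eps(w)>\eps N$ for $\eps=10^{-10}$. We have not tried to
optimize this constant.

\section{Conclusions and Outlook}
\label{s:conclusions}

The two-phase controller of \cite{WK} is the simplest member of a family of
controllers whose size depends on a program for the mission rather than on the
number of its phases. In the worst case over finite plants with bounded
insertion cost, closeness to a short program is necessary and sufficient for
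sublinear size. For schedules with ergodic block frequencies, the loosely
Kronecker property is necessary and sufficient for bounded size.

Several questions remain. The exponents $3$ and $1/3$ in Theorem~\ref{th:ratio}
do not match. For arbitrary families of missions, approximation by programs of
bounded length and depth gives bounded size, but we do not know whether it is
necessary. Our construction reduces the number of stored tables and not the
effort of synthesis, which still computes one value function per letter of
$\out\pi$. Finally, the characterizations rely on \eqref{e:D}, and we have not
determined what replaces the edit distance without it.

\end{document}
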